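\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\tG}{\tilde{G}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Gaussian Approximation Theorem\\ for Stochastic Gradient Descent over $\mathcal P_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oprea, Li and Yang proved that stochastic gradient descent over the probability measures on a compact convex set agrees, up to a weak error of order $h^2$, with an iteration driven by a Gaussian field of the same mean and covariance. We give a one-paragraph proof of their theorem that uses no differential calculus. Their hypotheses require the Gaussian update to preserve the compact domain, and a bounded Gaussian variable is constant. Both iterations therefore equal deterministic gradient descent, and the error is exactly zero. This also shows that the theorem, as stated, covers no problem with nonzero noise. We therefore give a second, independent short proof, which yields the same constant on any closed convex domain and for any moment-matched field. That version does cover nonzero noise, and its order is sharp.
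\end{abstract}

\section{Introduction}\label{sec:introduction}

Stochastic gradient descent (SGD) minimizes an averaged loss by following the gradient of one random sample at a time~\cite{RM}. The sampling noise has a complicated law, and it is often replaced by Gaussian noise with the same first two moments. In Euclidean space, Li, Tai and E~\cite{LTE} justified this replacement in the weak sense, and Feng, Li and Liu~\cite{FLL} gave a semigroup treatment. Gess, Kassing and Konarovskyi~\cite{GKK} approximated measure-valued chains with smooth coefficients to second order by continuous-time flows. Cerrai, Li, Nair and Yoon~\cite{CLNY} compared SGD with a discrete Gaussian scheme in a Hilbert space.

Oprea, Li and Yang~\cite{OLY} studied the discrete comparison for the problem of minimizing $\E_\gamma[\calE_\gamma(\rho)]$ over $\rho\in\calP_2(\calX)$, where $\calX\subset\R^d$ is compact and convex. With step size $h$ and independent samples $\gamma_j$, SGD reads
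\begin{equation}\label{eq:sgd}
\rho_j^Z=\bigl(\Id-hu_{\gamma_j}(\cdot,\rho_{j-1}^Z)\bigr)_\#\rho_{j-1}^Z,
\qquad
u_\gamma(x,\rho):=\nabla_x\frac{\delta\calE_\gamma}{\delta\rho}(\rho)(x).
\end{equation}
Its surrogate uses independent copies of a Gaussian field $u_\omega$ with the mean and covariance of $u_\gamma$:
\begin{equation}\label{eq:surrogate}
\rho_j^X=\bigl(\Id-hu_{\omega_j}(\cdot,\rho_{j-1}^X)\bigr)_\#\rho_{j-1}^X,
\qquad \rho_0^X=\rho_0^Z=\rho_0.
\end{equation}
Their main result~\cite[Theorem~2]{OLY} bounds the weak error between \eqref{eq:sgd} and \eqref{eq:surrogate} by $C_Th^2$ at time $T$. Their proof, the only one we know of, combines a third-order Taylor expansion in the sense of Lions, a trace identity for covariance operators, and a telescoping sum over restarted trajectories.

The purpose of this paper is to prove the same theorem more simply. The proof has a single ingredient: \emph{a Gaussian vector that stays in a bounded set has zero covariance.} The hypotheses of~\cite{OLY} keep the Gaussian update inside $\calX$, so its covariance vanishes. The covariances are matched, so the sampling noise vanishes too, and the two iterations coincide (Theorem~\ref{thm:main}). The fact about Gaussian vectors is elementary, but we have not seen this consequence recorded.

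This argument exposes a degeneracy in the hypotheses, and one would like a simple proof that survives when the degeneracy is removed. Theorem~\ref{thm:general} provides one. It assumes neither compactness nor Gaussianity, and it implies the theorem of~\cite{OLY} a second time, with the same constant. Its proof is a scalar Taylor estimate followed by a one-line recursion. No intrinsic Lions derivatives, trace-class operators or restarted trajectories are needed. We claim no new principle for this second proof. It is Lindeberg's replacement method~\cite{Lin} in the operator form of Trotter~\cite{Tro}, which also underlies~\cite{OLY}. The one-step estimate is of the kind used by Zolotarev~\cite{Zol} and in~\cite[Lemma~4.2]{CLNY}, and similar recursions appear in~\cite{FLL,RS}.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} states and proves the two theorems. Section~\ref{sec:benchmark} applies the second to an example with nonzero noise, and Section~\ref{sec:conclusion} discusses limitations.

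\section{Mathematical background}\label{sec:background}

This section contains definitions only. Let $\calX\subset\R^d$ be nonempty, closed and convex, and let $\calP_2(\calX)$ be the set of probability measures on $\calX$ with finite second moment. We assume compactness only where we say so.

\subsection{Moment matching}

The fields $u_\gamma(x,\rho)$ and $u_\omega(x,\rho)$ take values in $\R^d$, are jointly measurable in all their arguments, and have finite second moments for each $(x,\rho)$. The gradient form of $u_\gamma$ plays no role. We always assume that the fields have a common mean $\bar u_\rho$ and a common covariance kernel $K_\rho$. That is, for both $u=u_\gamma$ and $u=u_\omega$,
\begin{equation}\label{eq:matching}
\E[u(x,\rho)]=\bar u_\rho(x),
\qquad
\E\bigl[(u(x,\rho)-\bar u_\rho(x))\otimes(u(y,\rho)-\bar u_\rho(y))\bigr]=K_\rho(x,y).
\end{equation}
The setting of~\cite{OLY} is the case in which $\calX$ is compact and each $u_\omega(\cdot,\rho)$ is a Gaussian field. One step of deterministic gradient descent is the map
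\[
\Phi_h(\rho):=(\Id-h\bar u_\rho)_\#\rho .
\]

\subsection{Test functionals and transition operators}

Let $\bH=L^2(\Theta;\R^d)$, where $\Theta$ is a nonatomic probability space. Every measure in $\calP_2(\R^d)$ is the law of some $Y\in\bH$. The Lions lift of a functional $G$ is $\tG(Y):=G(\operatorname{Law}Y)$. We use the test class of~\cite{OLY}.

\begin{defi}[Test functionals]
The class $\mathscr G^3$ consists of those $G$ for which $\tG$ is three times Fr\'echet differentiable on $\bH$, with bounded derivatives of orders $0,\dots,3$. For such $G$, set
\[
\|G\|=\|G\|_{\mathscr G^3,\calX}:=\sup_{Y\in\bH:\ Y\in\calX\text{ a.s.}}\ \max_{0\le i\le3}\|d^i\tG(Y)\|_{\mathrm{op}} .
\]
\end{defi}

These functionals are bounded and Lipschitz for the Wasserstein distance $W_2$, so the following expectations exist:
\[
(P_h^\gamma G)(\rho):=\E\, G\bigl((\Id-hu_\gamma(\cdot,\rho))_\#\rho\bigr),
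\qquad
(P_h^\omega G)(\rho):=\E\, G\bigl((\Id-hu_\omega(\cdot,\rho))_\#\rho\bigr).
\]

\section{Convergence result}\label{sec:main}

Fix $\rho_0\in\calP_2(\calX)$. The quantity to be estimated is the weak error after $n$ steps,
\[
D_n(G):=\E\,G(\rho_n^X)-\E\,G(\rho_n^Z).
\]

\subsection{Main results}

The hypotheses are those of~\cite[Assumption~1]{OLY}.

\begin{assumption}\label{ass:main}
For some $h_0>0$, some finite $M_\gamma,M_\omega,\Lambda$, and every $0<h\le h_0$:
\begin{enumerate}
\item[(A1)] For each $\rho\in\calP_2(\calX)$, almost surely, $\Id-hu_\gamma(\cdot,\rho)$ and $\Id-hu_\omega(\cdot,\rho)$ map $\calX$ into $\calX$.
\item[(A2)] For each $\rho\in\calP_2(\calX)$, $\ \E\|u_\gamma(\cdot,\rho)\|_{L^2(\rho)}^3\le M_\gamma$ and $\E\|u_\omega(\cdot,\rho)\|_{L^2(\rho)}^3\le M_\omega$.
\item[(A3)] If $G\in\mathscr G^3$, then $P_h^\omega G\in\mathscr G^3$ and $\|P_h^\omega G\|\le(1+\Lambda h)\|G\|$.
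\end{enumerate}
\end{assumption}

In (A3), $P_h^\omega G$ is identified with a member of $\mathscr G^3$ that agrees with it on $\calP_2(\calX)$. Taking $G\equiv1$ shows that $\Lambda\ge0$.

The theorem of Oprea, Li and Yang states that if $\calX$ is compact, $u_\omega$ is Gaussian and Assumption~\ref{ass:main} holds, then for all $T>0$ and $G\in\mathscr G^3$, with $n=\lfloor T/h\rfloor$,
\begin{equation}\label{eq:target}
|D_n(G)|\le C_Th^2,
\qquad
C_T=\frac T6(M_\gamma+M_\omega)e^{\Lambda T}\|G\| .
\end{equation}
Each of the next two theorems implies it. The first strengthens the conclusion, and the second weakens the hypotheses.

\begin{thm}[Main result]\label{thm:main}
Let $\calX$ be compact, let $u_\omega$ be Gaussian, and assume (A1). Then, for $0<h\le h_0$, almost surely
\[
\rho_n^Z=\rho_n^X=\Phi_h^n(\rho_0)\qquad\text{for all }n\ge0 .
\]
Hence $D_n(G)=0$ for every $n$ and every $G$. In particular, \eqref{eq:target} holds under Assumption~\ref{ass:main}.
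\end{thm}

\begin{thm}[General domains and surrogates]\label{thm:general}
Let $\calX$ be closed and convex, and let $u_\omega$ be any field satisfying \eqref{eq:matching}. Assume (A1) and (A3), and assume that
\[
m(\rho):=\E\|u_\gamma(\cdot,\rho)\|_{L^2(\rho)}^3+\E\|u_\omega(\cdot,\rho)\|_{L^2(\rho)}^3
\]
is finite for each $\rho\in\calP_2(\calX)$. Then, for $0<h\le h_0$, $n\ge0$ and $G\in\mathscr G^3$,
\begin{equation}\label{eq:general}
|D_n(G)|\le\frac{h^3}{6}(1+\Lambda h)^n\,\|G\|\sum_{k=0}^{n-1}\E\, m(\rho_k^Z).
\end{equation}
In particular, \eqref{eq:target} holds under Assumption~\ref{ass:main}.
\end{thm}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\rho\in\calP_2(\calX)$. For each $x\in\calX$, (A1) gives
\begin{equation}\label{eq:bounded}
|u_\omega(x,\rho)|\le\operatorname{diam}(\calX)/h_0\qquad\text{almost surely}.
\end{equation}
A normal variable of positive variance exceeds every bound with positive probability. So each coordinate of $u_\omega(x,\rho)$ has variance zero, that is, $\operatorname{tr}K_\rho(x,x)=0$. By \eqref{eq:matching} and Tonelli's theorem, for both $u=u_\gamma$ and $u=u_\omega$,
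\begin{equation}\label{eq:zero}
\E\int_\calX|u(x,\rho)-\bar u_\rho(x)|^2\,d\rho(x)=\int_\calX\operatorname{tr}K_\rho(x,x)\,d\rho(x)=0 .
\end{equation}
Maps that agree $\rho$-almost everywhere push $\rho$ to the same measure. Thus one step of either iteration sends $\rho$ almost surely to $\Phi_h(\rho)$, which lies in $\calP_2(\calX)$ by (A1). Applying this successively at the deterministic measures $\rho_0,\Phi_h(\rho_0),\Phi_h^2(\rho_0),\dots$ proves the theorem.
\end{proof}

\begin{rmk}
The proof does not depend on reading (A1) at every point $x$. Suppose only that the measure $(\Id-h_0u_\omega(\cdot,\rho))_\#\rho$ is almost surely concentrated on $\calX$, as it must be for \eqref{eq:surrogate} to be an iteration on $\calP_2(\calX)$. Fubini's theorem then gives \eqref{eq:bounded} for $\rho$-almost every $x$, which suffices for \eqref{eq:zero}. Also, \eqref{eq:zero} does not involve $h$. The two iterations therefore coincide for $h>h_0$ as well, for as long as they are defined.
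\end{rmk}

\subsection{Proof for general domains and surrogates}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We first show that, for $\rho\in\calP_2(\calX)$ and $G\in\mathscr G^3$,
\begin{equation}\label{eq:one_step}
|(P_h^\omega G-P_h^\gamma G)(\rho)|\le\frac{h^3}{6}\|G\|\,m(\rho).
\end{equation}
Choose one $Y\in\bH$ with law $\rho$. The map $v\mapsto v\circ Y$ is a linear isometry from $L^2(\rho;\R^d)$ into $\bH$. On $L^2(\rho;\R^d)$, define
\[
f(v):=G\bigl((\Id+v)_\#\rho\bigr)=\tG(Y+v\circ Y),
\qquad
p(v):=f(0)+df(0)[v]+\tfrac12d^2f(0)[v,v].
\]
Let $v$ be either $v_\gamma:=-hu_\gamma(\cdot,\rho)$ or $v_\omega:=-hu_\omega(\cdot,\rho)$. By (A1) and convexity, almost surely $Y+t\,v\circ Y$ is $\calX$-valued for all $0\le t\le1$. Taylor's formula with Lagrange remainder, applied to $t\mapsto f(tv)$, gives
\[
|f(v)-p(v)|\le\tfrac16\|G\|\,\|v\|_{L^2(\rho)}^3 .
\]
So \eqref{eq:one_step} follows once we know that $\E\,p(v_\gamma)=\E\,p(v_\omega)$. Take finite-rank orthogonal projections $\Pi_N$ converging strongly to the identity on the separable space $L^2(\rho;\R^d)$. Then $p(\Pi_Nv)$ is a polynomial of degree at most two in finitely many coordinates $\int v\cdot e_i\,d\rho$. By \eqref{eq:matching} and Fubini's theorem, these coordinates have the same means and covariances for $v_\gamma$ and $v_\omega$. Hence $\E\,p(\Pi_Nv_\gamma)=\E\,p(\Pi_Nv_\omega)$. Since $|p(\Pi_Nv)|\le\|G\|(1+\|v\|_{L^2(\rho)})^2$, we may let $N\to\infty$ by dominated convergence. This proves \eqref{eq:one_step}.

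Conditioning each iteration on its state at time $n$ gives
\[
D_{n+1}(G)=D_n(P_h^\omega G)+\E\bigl[(P_h^\omega G-P_h^\gamma G)(\rho_n^Z)\bigr],
\qquad D_0=0 .
\]
Now \eqref{eq:general} follows by induction on $n$, for all $G\in\mathscr G^3$ at once: bound the first term by the induction hypothesis and (A3), bound the second by \eqref{eq:one_step}, and use $1\le(1+\Lambda h)^{n+1}$. Finally, (A2) gives $m\le M_\gamma+M_\omega$, and $nh\le T$ gives $(1+\Lambda h)^n\le e^{\Lambda T}$, so \eqref{eq:general} implies \eqref{eq:target}.
\end{proof}

\section{A benchmark with nonzero noise}\label{sec:benchmark}

Both numerical examples in~\cite[Section~4]{OLY} have nonzero covariance. By \eqref{eq:zero}, their Gaussian fields cannot satisfy (A1) on a compact interval; the computations there add a projection onto the interval. We check that Theorem~\ref{thm:general} covers the first example when it is posed on $\calX=\R$.

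Let $u_\gamma(x,\rho)=x-\gamma$, where $\gamma$ equals $2$ with probability $1/3$ and $-1$ with probability $2/3$. The matched Gaussian field is $u_\omega(x,\rho)=x-\omega$ with $\omega\sim\mathcal N(0,2)$. Take $h_0=1$ and $\rho_0=\delta_0$.

Condition (A1) is automatic, and $m(\rho)$ is finite for each $\rho$. The lift of $P_h^\omega G$ is
\[
Y\mapsto\E\,\tG\bigl((1-h)Y+h\omega\bigr).
\]
The derivatives of $\tG$ are bounded, so we may differentiate under the expectation. The derivative of order $i\le3$ has norm at most $(1-h)^i\|G\|$, and (A3) holds with $\Lambda=0$.

The SGD iterates are Dirac masses at points $x\in[-1,2]$. For such $x$ we have $|x-\gamma|\le3$ and $(\E|x-\omega|^3)^{1/3}\le2+(\E\,\omega^4)^{1/4}<4$. Hence $m(\rho_k^Z)\le27+64=91$, and \eqref{eq:general} gives
\[
|D_n(G)|\le16\,T\,\|G\|\,h^2\qquad\text{whenever }nh\le T .
\]

The order is attained by $G(\rho)=\sin(\int x\,d\rho)$, which lies in $\mathscr G^3$ and agrees on Dirac masses with the observable used in~\cite[Section~4.1]{OLY}. We recall the computation made there. By symmetry, $\E\,G(\rho_n^X)=0$. Put $t_r=h(1-h)^r$ and $n=\lfloor T/h\rfloor$. Since $\log\E\,e^{it\gamma}=-t^2-it^3/3+\mathcal O(t^4)$,
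\[
\E\,G(\rho_n^Z)
=\operatorname{Im}\exp\Bigl(-\sum_{r=0}^{n-1}t_r^2-\frac i3\sum_{r=0}^{n-1}t_r^3+\mathcal O(h^3)\Bigr)
=-\frac{1-e^{-3T}}{9}\,h^2+\mathcal O(h^3).
\]
Thus the rate $h^2$ is sharp in the setting of Theorem~\ref{thm:general}.

\section{Conclusion}\label{sec:conclusion}

The main theorem of~\cite{OLY} follows from domain invariance alone. A Gaussian update that preserves a compact set is deterministic, and moment matching makes SGD deterministic as well. Nonzero noise becomes possible once one drops compactness or Gaussianity. The same estimate then follows from one Taylor bound and an induction.

Two limitations remain. Theorem~\ref{thm:general} takes the stability condition (A3) as a hypothesis, as~\cite{OLY} does, and we have verified it only for the benchmark. The theorem also does not cover projected Gaussian updates in general, because projection changes the moments in \eqref{eq:matching}.

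\begin{thebibliography}{CLNY26}

\bibitem[CLNY26]{CLNY}
S.~Cerrai, Q.~Li, A.~Nair, and J.~Yoon.
Stochastic modified equations for stochastic gradient descent in infinite-dimensional Hilbert spaces.
arXiv:2604.10860, 2026.

\bibitem[FLL18]{FLL}
Y.~Feng, L.~Li, and J.-G.~Liu.
Semigroups of stochastic gradient descent and online principal component analysis: properties and diffusion approximations.
\emph{Commun. Math. Sci.}, 16, 2018. arXiv:1712.06509.

\bibitem[GKK23]{GKK}
B.~Gess, S.~Kassing, and V.~Konarovskyi.
Stochastic modified flows, mean-field limits and dynamics of stochastic gradient descent.
arXiv:2302.07125, 2023.

\bibitem[Lin22]{Lin}
J.~W.~Lindeberg.
Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung.
\emph{Math. Z.}, 15:211--225, 1922.

\bibitem[LTE19]{LTE}
Q.~Li, C.~Tai, and W.~E.
Stochastic modified equations and dynamics of stochastic gradient algorithms I: mathematical foundations.
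\emph{J. Mach. Learn. Res.}, 20(40):1--47, 2019.

\bibitem[OLY26]{OLY}
M.~Oprea, Q.~Li, and Y.~Yang.
Stochastic gradient descent over $\mathcal P_2$.
arXiv:2609.13343, 2026.

\bibitem[RM51]{RM}
H.~Robbins and S.~Monro.
A stochastic approximation method.
\emph{Ann. Math. Statist.}, 22:400--407, 1951.

\bibitem[RS18]{RS}
D.~Rudolf and N.~Schweizer.
Perturbation theory for Markov chains via Wasserstein distance.
\emph{Bernoulli}, 24, 2018. arXiv:1503.04123.

\bibitem[Tro59]{Tro}
H.~F.~Trotter.
An elementary proof of the central limit theorem.
\emph{Arch. Math.}, 10:226--234, 1959.

\bibitem[Zol76]{Zol}
V.~M.~Zolotarev.
Approximation of the distribution of sums of independent variables with values in infinite-dimensional spaces.
\emph{Teor. Veroyatnost. i Primenen.}, 21(4):741--758, 1976.

\end{thebibliography}

\end{document}
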